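# MINIMAX ESTIMATION OF THE LENGTH-BIASED SURVIVOR FUNCTION FROM PREVALENT COHORT DATA WHEN CENSORING DEPENDS ON THE LIFETIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asgharian and Wolfson [*Ann. Statist.* **33** (2005) 2109–2131] showed that the length-biased survivor function can be estimated at rate $k^{-1/2}$ from a stationary prevalent cohort of size $k$. They assumed that the residual censoring time is independent of the current and residual lifetimes. We determine what is achievable when this holds only within unobserved strata, so that censoring time and lifetime have an arbitrary joint law. For every censoring distribution $F_C$, and lifetimes with a bounded density, we find the minimax mean squared error at a point, up to constants free of $F_C$ and $k$. The rate $k^{-1/2}$ is attainable if and only if $\int_0^1F_C(r)^{1/2}r^{-3/2}\,dr<\infty$. When observed deaths and dropouts have positive continuous densities at the start of follow-up, the optimal rate is $(\log k/k)^{1/2}$. In that case we give the exact local minimax constant and an explicit asymptotically normal estimator attaining it. Under similar density conditions, the optimal uniform rate on a compact interval of positive times is $k^{-1/2}\log k$. Both logarithmic losses occur in arbitrarily small neighborhoods of independent censoring.

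*AMS subject classifications.* Primary 62G20; secondary 62N02.

*Key words and phrases.* Prevalent cohort, length-biased sampling, dependent censoring, minimax lower bound, harmonic extension.

## 1. Introduction

A prevalent cohort study recruits subjects who already have a disease and follows them until death or censoring. Write $A$ for the time from onset to recruitment, $R$ for the residual lifetime and $C$ for the residual censoring time. Under stationary incidence, the lifetime $X=A+R$ has a length-biased distribution $G$, and $A$ is uniform on $(0,X)$ given $X$.

Building on Vardi [18] and Vardi and Zhang [19], Asgharian and Wolfson [1] proved three results for the nonparametric maximum likelihood estimator (NPMLE) of $G$. On intervals determined by the censoring distribution, it has uniform error $O((\log\log k/k)^{1/2})$ almost surely, it has a Gaussian limit at rate $k^{-1/2}$, and it is efficient. Closed-form alternatives were later given by Luo and Tsai [11] and Huang and Qin [7], and Mandel [12] extended the NPMLE to other known biases. In this literature $C$ is independent of $(A,R)$. Censoring is called informative there only because $A+C$ and $A+R$ share the term $A$.

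Independence is not preserved when groups are pooled. The dementia cohort discussed in [1], for example, combines several diagnoses. If groups differ both in survival and in their tendency to drop out, then $C$ and $X$ are generally dependent in the pooled cohort. Stratifying is impossible when the grouping variable is an unmeasured frailty. We therefore distinguish three mechanisms.

(i) $C$ is independent of $(A,R)$.

(ii) Stationarity and (i) hold within each of an arbitrary family of unobserved strata. Dropout may then depend on the lifetime in any way. Given the lifetime, it does not depend on where in that lifetime the survey fell.

(iii) Nothing is assumed about $C$.

For an incident cohort, the analogue of (ii) makes the survivor function unidentifiable [14]. In a stationary prevalent cohort, $G$ is identified even under (iii), because it is determined by the decreasing density of $A$ [9, 17]. Discarding the follow-up, however, leaves only the cube-root rate of monotone density estimation [13]. A common way to use dependently censored data is to postulate a copula [20]. We are not aware of published optimal rates under (ii).

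This paper shows that follow-up can remain highly informative under (ii), and gives matching lower bounds.

First, suppose only that $G$ has a bounded density. Theorem 1 determines the order of the minimax risk at a point for every censoring distribution $F_C$ and every $k$. The rate $k^{-1/2}$ survives exactly when
$$\int_0^1 F_C(r)^{1/2}\,r^{-3/2}\,dr<\infty. \tag{1.1}$$
If $F_C(r)\asymp r^{\vartheta}$ near zero with $0\le\vartheta<1$, the rate is $k^{-(1+\vartheta)/(3+\vartheta)}$. In particular, a small atom at zero, which is permitted in [1], brings the rate down to $k^{-1/3}$.

Second, the ordinary case of a finite positive initial dropout hazard just fails (1.1). When the observed deaths and dropouts have positive continuous densities at the start of follow-up, an explicit sample mean is asymptotically normal at rate $(\log k/k)^{1/2}$ (Theorem 2). With a suitable tuning constant it attains the exact local minimax bound (Theorem 3).

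Third, under similar density conditions, the optimal uniform rate on a compact interval of positive times is $k^{-1/2}\log k$ (Theorem 4). Both logarithmic losses persist when the joint density of $(X,C)$ is known to lie within a factor $1\pm\eta$ of a given positive continuous product density, however small $\eta$ is. The rates of [1] therefore cannot hold uniformly over any such neighborhood, whatever estimator is used.

Several general ideas are borrowed. For linear functionals on convex models, two-point bounds are known to be nearly sharp and affine estimators nearly optimal [3, 8]. The work in Theorem 1 lies in finding both explicitly. The rate $(\log k/k)^{1/2}$ with a normal limit also occurs in Wicksell's problem [6]. The variational problem behind our constructions is a weighted extension problem of the kind studied in [2, 10], although no result from those papers is needed.

Section 2 describes the model and shows that the NPMLE can be inconsistent in it. Section 3 gives the identities on which the proofs rest. Sections 4 to 7 treat the minimax rate, asymptotic normality, efficiency and uniform estimation. Section 8 contains concluding remarks.

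## 2. Preliminaries and the law of the observations

**2.1. The model.** Let $\Pi$ be the law of $(X,C)$ on $(0,\infty)\times[0,\infty]$ for a recruited subject, with marginals $G$ and $F_C$. Our structural assumption is that
$$\text{given }(X,C),\quad A\text{ is uniform on }(0,X). \tag{2.1}$$
Under (ii) this holds within each stratum, and hence overall. Conversely, a law satisfying (2.1) is of type (ii), with the strata indexed by the value of $C$. An underlying unbiased distribution exists when $E(1/X)<\infty$. That restriction may be imposed throughout without changing any result.

Put $R=X-A$ and
$$T=R\wedge C,\qquad Y=A+T,\qquad \delta=1\{R\le C\}.$$
We observe $k$ independent copies of $(Y,T,\delta)$, whose law is denoted by $P_\Pi$. Note that $A=Y-T$ is observed. By (2.1),
$$P_\Pi(\delta=1,\,Y\in dy,\,T\in dr)=y^{-1}\,\Pi(dy\times[r,\infty])\,dr,\qquad 0<r<y, \tag{2.2}$$
$$P_\Pi(\delta=0,\,Y\in dy,\,T\in dr)=dy\int_{x>y}x^{-1}\,\Pi(dx,dr),\qquad 0\le r<y. \tag{2.3}$$
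These formulas extend $\Pi\mapsto P_\Pi$ to a linear map on finite signed measures that preserves positivity and total mass. As in [1], the density of $A$ is $f(y)=\int_{x>y}x^{-1}dG(x)$.

The letters $K$ and $c$ denote positive constants that may change from line to line. Infima over $\tilde G$ run over all estimators.

**2.2. Inconsistency of the NPMLE.** Let $X$ be uniform on $(1,3)$. Let $C=\infty$ if $X\le2$ and $C=1/2$ otherwise. The score equation for the NPMLE $\widehat G$ ([1], equations (3.1) and (3.2)) gives
$$\widehat G(2)=\frac1k\sum_i\delta_i1\{Y_i\le2\}+\frac1k\sum_i(1-\delta_i)1\{Y_i\le 2\}\frac{\int_{[Y_i,2]}z^{-1}d\widehat G(z)}{\int_{[Y_i,\infty)}z^{-1}d\widehat G(z)}.$$
It also shows that $\widehat G$ puts mass at least $1/k$ on each observed death.

The first term tends to $1/2=G(2)$. In the second, keep only the summands with $Y_i\le1$. Their denominators are at most $1/Y_i$. Their numerators are at least $k^{-1}\sum_j\delta_jY_j^{-1}1\{1\le Y_j\le2\}$, which tends to $\frac12\log2$. By (2.3), $E[(1-\delta)Y1\{Y\le1\}]=\frac3{16}\log\frac32$. Hence
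$$\liminf_{k\to\infty}\widehat G(2)\ge G(2)+\tfrac3{32}\log2\,\log\tfrac32>G(2)+0.026\quad\text{a.s.}$$
Condition (1.1) holds in this example, so Theorem 1 provides an estimator with mean squared error $O(1/k)$.

## 3. General overview and master identity

Given $(X,C)$, the point $(Y,T)$ is uniformly distributed on a path of length $X$. The path runs vertically from $(X,0)$ to $(X,C\wedge X)$ and then horizontally to the diagonal. The indicator $\delta$ records the direction of the path at the observed point. Since the integral of a gradient along a path depends only on its endpoints, the unknown $C$ can be eliminated.

**Lemma 1 (Master identity).** *Let $U(y,r)$ be locally Lipschitz on $\{0\le r\le y\}$, with partial derivatives $U_y$ and $U_r$, and put*
$$\varphi_U=U(Y,T)+A\{(1-\delta)U_y(Y,T)-\delta U_r(Y,T)\}. \tag{3.1}$$
*Under (2.1), $E(\varphi_U\mid X,C)=U(X,0)$.*

*Proof.* Let $v(y,r)=(y-r)U(y,r)$. Then $\varphi_U=-\delta v_r(Y,T)+(1-\delta)v_y(Y,T)$. With $m=C\wedge X$,
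$$X\,E(\varphi_U\mid X,C)=-\int_0^m v_r(X,r)\,dr+\int_m^Xv_y(y,m)\,dy=v(X,0)-v(m,m)=X\,U(X,0).$$
Each derivative exists almost everywhere on the segment where it is used. □

Every extension $U$ of an approximate indicator of $(0,t]$ thus yields an estimator of $G(t)$. Its variance is controlled by the integral of $U_r^2$ against the deaths and of $U_y^2$ against the dropouts. The next lemma supplies the perturbations used for the sharp lower bounds.

**Lemma 2.** *Let $w$ be twice continuously differentiable with compact support in $\{0\le r<y\}$, and let $\Sigma_w(dx,dr)=x\,w_{yr}(x,r)\,dx\,dr$. Then $P_{\Sigma_w}$ has density $-w_y$ on $\{\delta=1\}$ and density $-w_r$ on $\{\delta=0\}$. Moreover,*
$$\Sigma_w\{x\le u\}=-u\,w(u,0)+\int_0^uw(x,0)\,dx, \tag{3.2}$$
*and the total mass of $\Sigma_w$ is $m_w=\int w(x,0)\,dx$.*

*Proof.* The densities follow by substitution in (2.2) and (2.3). Integrating out $r$ leaves the density $-x\,w_y(x,0)$, and integration by parts gives (3.2). □

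## 4. The minimax rate for an arbitrary censoring distribution

In this section the time point of interest is taken as the unit of time, so the target is $G(1)$. For a distribution function $H$ on $[0,\infty]$, define
$$J_H(\rho)=1+\int_\rho^\infty H(r)^{1/2}r^{-3/2}\,dr.$$
The function
$$\rho^{1/2}J_H(\rho)=\rho^{1/2}+\int_1^\infty H(\rho u)^{1/2}u^{-3/2}du$$
is continuous and increasing, and is at most $\rho^{1/2}+2$. Hence $k\rho^2J_H(\rho)=1$ has a unique solution $\rho_k$, and $\rho_k\le k^{-1/2}$. Set
$$\Delta_k(H)=\rho_kJ_H(\rho_k)=\{J_H(\rho_k)/k\}^{1/2}. \tag{4.1}$$

Let $\mathcal P(F_C,M)$ be the set of all $\Pi$ whose second marginal is $F_C$ and whose first marginal has a density bounded by $M$.

**Theorem 1.** *There are absolute constants $c,K>0$ such that, for every $F_C$, every $M\ge1$ and every $k\ge1$,*
$$c\,\Delta_k(F_C)^2\le\inf_{\tilde G}\sup_{\Pi\in\mathcal P(F_C,M)}E_\Pi\{\tilde G-G(1)\}^2\le KM^2\Delta_k(F_C)^2.$$
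*The upper bound is attained by an estimator that depends on neither $F_C$ nor $M$.*

For the upper bound we use the measure $\nu(dr)=\int_{x>1}x^{-1}\Pi(dx,dr)$ on $[0,\infty)$. It satisfies $\nu[0,r]\le F_C(r)$.

**Lemma 3.** *For each $H$ and $k$ there is a function $U$, depending only on $H$ and $k$, with the following property. If $G$ has a density bounded by $M\ge1$, and $\nu[0,r]\le H(r)$ for all $r$, then*
$$|E\varphi_U-G(1)|\le M\Delta_k(H),\qquad E\varphi_U^2\le KMk\,\Delta_k(H)^2.$$

*Proof.* Write $\rho=\rho_k$ and $J=J_H(\rho)$. Define
$$q(r)=(\rho J)^{1/2}+\int_\rho^{r\vee\rho}H(2u)^{1/4}u^{-3/4}du,\qquad h=q^2\wedge1,\qquad U(y,r)=\Big(1-\frac{(y-1)_+}{h(r)}\Big)_+.$$
By Lemma 1, the bias is at most $Mh(0)\le M\rho J=M\Delta_k(H)$.

The derivatives of $U$ vanish outside $\{1\le y\le1+h(r)\}$. On that set $A\le2$, $|U_y|\le1/h$ and $|U_r|\le h'/h$. For $y\ge1$, the measure (2.2) is at most $M\,dy\,dr$ and the measure (2.3) is at most $dy\,\nu(dr)$. Since $1/h$ is nonincreasing, $\int h^{-1}d\nu\le\int h^{-1}dH$. Therefore
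$$E\varphi_U^2\le2+8M\int_0^\infty\frac{h'^2}{h}\,dr+8\int_{[0,\infty)}\frac{dH}{h}.$$
The first integral is at most $4\int q'^2dr\le4\sqrt2\,J$.

For $r\ge2\rho$, integration over $[r/2,r]$ gives $q(r)\ge\frac12\{rH(r)\}^{1/4}$. The second integral is therefore at most
$$1+\frac{H(2\rho)}{\rho J}+4\int_{(2\rho,\infty)}\{rH(r)\}^{-1/2}dH(r).$$
The middle term is at most $J/2$, because $J\ge2\{H(2\rho)/(2\rho)\}^{1/2}$. In the last term, write $r^{-1/2}=\frac12\int_r^\infty u^{-3/2}du$, change the order of integration, and use $\int_{[0,u]}H^{-1/2}dH\le2H(u)^{1/2}$. This bounds that term by $4J$. Thus $E\varphi_U^2\le KMJ$, as required. □

*Proof of Theorem 1.* The upper bound follows by averaging $\varphi_U$ over the sample, with $H=F_C$ in Lemma 3. The Appendix shows that $H$ can instead be chosen from the data.

For the lower bound we use the two-point inequality ([15], Chapter 2). If two laws in the class have $\chi^2(P^+,P^-)\le1/(2k)$ and their values of $G(1)$ differ by $d$, then the minimax risk is at least $d^2/16$.

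Write $\rho=\rho_k$ and $J=J_{F_C}(\rho)$, and let $g_0(x)=x/8$ on $(0,4)$. If $J<48$, a bound $c/k$ suffices. To obtain it, take $X$ independent of $C$ and compare the densities $g_0$ and $g_0(x)[1+k^{-1/2}(1\{x\le1\}-1/16)]$. From now on assume $J\ge48$.

*Step 1: the scales.* Represent $C=F_C^{-1}(V)$ with $V$ uniform on $(0,1)$. Let $r_j=2^j\rho$, $B_0=[0,r_0]$ and $B_j=(r_{j-1},r_j]$ for $j\ge1$. Put
$$p_j=P(V\le\tfrac12,\ C\in B_j),\qquad h_j=(r_jp_j)^{1/2},\qquad e_j=(p_j/r_j)^{1/2}.$$
Since $\sum_{i\le j}p_i\ge F_C(r_j)/2$, we have $F_C(r)^{1/2}\le\sqrt2\sum_ip_i^{1/2}1\{r>r_i/2\}$ for $r>\rho$. Integration gives $J-1\le4\sum_je_j$. In the other direction, $\int_{r_j}^{r_{j+1}}F_C^{1/2}r^{-3/2}dr\ge e_j/2$, so $\sum_je_j\le2J$.

Let $\mathcal I=\{j:r_j\le1,\ h_j\ge\rho\}$ and $S=\sum_{j\in\mathcal I}e_j$. The indices with $r_j>1$ contribute less than $7/2$ to $\sum_je_j$. Those with $h_j<\rho$ have $e_j<2^{-j}$, and so contribute at most $2$. Consequently
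$$J/8\le S\le2J. \tag{4.2}$$

*Step 2: the two laws.* Let $\psi$ be the odd function supported on $[-1,1]$ that equals $-1/3$ on $[-1,-1/2)$ and $1$ on $[-1/2,0)$. Then
$$\int_{-1}^0\psi(z)\,dz=\tfrac13,\qquad\int_{-1}^0z\psi(z)\,dz=0.$$
Put $\gamma=1/64$, and for $j\in\mathcal I$ put $\alpha_j=\gamma\rho/h_j\le\gamma$. On the event $\{V\le\frac12,\ C\in B_j\}$, $j\in\mathcal I$, give $X$ the conditional density
$$g_j^\pm(x)=(1-2\alpha_j)g_0(x)+\frac{\alpha_jx}{h_j}\Big\{1\pm\psi\Big(\frac{x-1}{h_j}\Big)\Big\}1\{|x-1|\le h_j\}.$$
These functions are nonnegative and integrate to one. For all other values of $V$, give $X$ the density $g_0$. Call the resulting laws $\Pi^\pm$.

Both laws have censoring distribution $F_C$. Since $p_j\alpha_j/h_j=\gamma2^{-j}$, their lifetime densities are at most $\frac12+8\gamma\le1$. So both belong to $\mathcal P(F_C,M)$. By (4.1) and (4.2),
$$G^+(1)-G^-(1)=\tfrac23\sum_{j\in\mathcal I}p_j\alpha_j=\tfrac23\gamma\rho S\ge\tfrac{\gamma}{12}\Delta_k(F_C). \tag{4.3}$$

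*Step 3: the divergence.* Revealing $V$ for censored subjects can only increase the divergence. Given $V$ in block $j\in\mathcal I$, the subdensity of a censored $Y$ is $\int_y^\infty x^{-1}g_j^\pm(x)\,dx$ for $y>C$. The two versions agree unless $|y-1|\le h_j$. On that interval they differ by at most $2\alpha_j$, and both are at least $1/8$. Censored observations therefore contribute at most
$$\sum_{j\in\mathcal I}p_j\cdot2h_j\cdot4\alpha_j^2\cdot8=64\gamma^2\rho^2S$$
to $\chi^2$.

By (2.2), the two death densities differ by at most $2\gamma\sum_{j\in\mathcal I}2^{-j}1_{Q_j}$, where $Q_j=[1-h_j,1+h_j]\times[0,r_j]$. If they differ at $(y,r)$, then $C\ge r$ for some $V\le1/2$, and hence for every $V>1/2$. Both densities are then at least $1/16$. Bounding the area of $Q_i\cap Q_j$ by $2h_ir_i$ for $i\le j$, we find that deaths contribute at most
$$64\gamma^2\cdot2\sum_{i\in\mathcal I}\sum_{j\ge i}2^{-i-j}\,2h_ir_i=512\gamma^2\rho^2S.$$

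The total is at most $1152\gamma^2\rho^2J<1/(2k)$. Together with (4.3), this proves the lower bound. □

**Corollary 1.** *Fix $F_C$ and $M\ge1$. The minimax root mean squared error over $\mathcal P(F_C,M)$ is $O(k^{-1/2})$ if and only if (1.1) holds. If $F_C(r)\asymp r^\vartheta$ as $r\downarrow0$, its order is*
$$k^{-(1+\vartheta)/(3+\vartheta)}\ \ (0\le\vartheta<1),\qquad(\log k/k)^{1/2}\ \ (\vartheta=1),\qquad k^{-1/2}\ \ (\vartheta>1).$$

*Proof.* Since $\rho_k\to0$, the sequence $J_{F_C}(\rho_k)$ is bounded exactly when (1.1) holds. In the three cases, $J_{F_C}(\rho)$ has order $\rho^{(\vartheta-1)/2}$, $\log(1/\rho)$ and $1$, respectively. Now apply (4.1). □

## 5. Asymptotic normality of an explicit estimator

We return to a general $t>0$. For $0<r_*<t/2$, let $Q=(t-r_*,t+r_*)\times[0,r_*)$.

Call $\Pi$ *regular at $t$* if, on some such $Q$, the measures (2.2) and (2.3) have Lebesgue densities $d_1$ and $d_0$ with
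$$d_1(y,r)\to a\in(0,\infty),\qquad d_0(y,r)\to b\in(0,\infty)\qquad\text{as }(y,r)\to(t,0).$$
We then take $r_*$ small enough that each density is within a factor of two of its limit on $Q$. For $\kappa>0$, put
$$\sigma^2(\kappa)=\frac{t^2}{2\pi}\Big(a\kappa+\frac b\kappa\Big),\qquad\sigma^2=\min_\kappa\sigma^2(\kappa)=\frac{t^2\sqrt{ab}}{\pi}. \tag{5.1}$$

Near $(t,0)$ the variance in (3.1) is governed by $\iint(aU_r^2+bU_y^2)$. This suggests a rescaled harmonic extension of the indicator. For $\varepsilon>0$, let
$$U(y,r)=\frac12-\frac1\pi\arctan\frac{y-t}{\kappa(r+\varepsilon)},\qquad D(x)=1\{x\le t\}-U(x,0).$$
Then (3.1) becomes
$$\varphi_U=U(Y,T)-\frac{\kappa A}{\pi}\,\frac{\delta(Y-t)+(1-\delta)(T+\varepsilon)}{(Y-t)^2+\kappa^2(T+\varepsilon)^2}. \tag{5.2}$$
We add a bias correction $\omega$ based on the earliest deaths, and define
$$\omega=\delta\,1\{T\le\varepsilon\}\max(1,Y/\varepsilon)D(Y),\qquad\xi=\varphi_U+\omega,\qquad\tilde G_{\kappa,\varepsilon}(t)=\frac1k\sum_{i=1}^k\xi_i. \tag{5.3}$$

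**Lemma 4.** *Suppose that (2.2) and (2.3) have densities bounded by $B$ on $Q$, and let $\varepsilon<\min(r_*,1)/2$. Then:*

(a) $|\xi|\le K\{1+(|Y-t|+T+\varepsilon)^{-1}\}$, $\ E|\xi|\le K$ *and* $E\xi^2\le K\log(1/\varepsilon)$;

(b) $|E\xi-G(t)|\le E[\,|D(X)|1\{C<\varepsilon\}]\le K\varepsilon$;

(c) *if $\Pi$ is regular at $t$, then $E\xi^2\sim\sigma^2(\kappa)\log(1/\varepsilon)$ as $\varepsilon\to0$.*

*Here $K$ depends only on $\kappa$, $r_*$, $B$ and an upper bound for $t$.*

*Proof.* (a) We have $A\le Y\le t+|Y-t|$ and
$$|D(x)|\le K\varepsilon/(|x-t|+\varepsilon). \tag{5.4}$$
These give the pointwise bound for both $\varphi_U$ and $\omega$. The bound is at most a constant off $Q$, and integrating it over $Q$ gives the moment bounds. Since $\omega$ vanishes for $T>\varepsilon$, the same integration gives $E\omega^2\le K$.

(b) By (2.1), $E(\omega\mid X,C)=D(X)\min\{1,C/(X\wedge\varepsilon)\}$. Lemma 1 then yields
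$$E(\xi\mid X,C)=1\{X\le t\}-D(X)\{1-C/(X\wedge\varepsilon)\}_+,$$
which proves the first inequality.

For the second, consider the event $\{\delta=0,\ T<\varepsilon,\ t-r_*<Y<t-r_*/2\}$. Its probability is at most $B\varepsilon r_*/2$. Given $(X,C)$ with $C<\varepsilon$ and $|X-t|<r_*/2$, its conditional probability is at least $r_*/(4t)$. Thus
$$P(C<\varepsilon,\ |X-t|<r_*/2)\le2tB\varepsilon. \tag{5.5}$$
When $|X-t|\ge r_*/2$, we have $|D(X)|\le K\varepsilon$ by (5.4). This proves (b).

(c) The terms $U(Y,T)$ and $\omega$ are bounded in $L^2$, so only the last term of (5.2) matters. Outside any fixed neighborhood of $(t,0)$ it is bounded. Inside a small neighborhood, $A^2d_1$ and $A^2d_0$ are as close as we please to $t^2a$ and $t^2b$. With $s=y-t$ and $z=r+\varepsilon$,
$$\frac{\kappa^2t^2}{\pi^2}\int_{-\infty}^{\infty}\frac{as^2+bz^2}{(s^2+\kappa^2z^2)^2}\,ds=\frac{\sigma^2(\kappa)}{z}.$$
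Restricting $s$ to a fixed neighborhood of zero changes this by $O(1)$. Integration over $r$ completes the proof. □

**Theorem 2.** *Let $\Pi$ be regular at $t$, fix $\kappa>0$, and take $\varepsilon=k^{-1/2}$. Then*
$$(k/\log k)^{1/2}\{\tilde G_{\kappa,\varepsilon}(t)-G(t)\}\xrightarrow{d}N\big(0,\sigma^2(\kappa)/2\big).$$
*If $s_k^2$ is the sample variance of the $\xi_i$, then $\sqrt k\{\tilde G_{\kappa,\varepsilon}(t)-G(t)\}/s_k\xrightarrow{d}N(0,1)$. At finitely many distinct regular points, the convergence is joint and the limits are independent.*

*Proof.* By Lemma 4, the bias is $O(k^{-1/2})$ and $\operatorname{Var}\xi\sim\frac12\sigma^2(\kappa)\log k$. Also $|\xi|\le K\sqrt k=o(\sqrt{k\log k})$, so Lindeberg's condition holds.

The variance of $k^{-1}\sum\xi_i^2$ is at most $E\xi^4/k\le KE\xi^2=o(\log^2k)$. Hence $s_k^2/\operatorname{Var}\xi\to1$ in probability.

Let $\xi$ and $\xi'$ correspond to distinct points. By Lemma 4(a), at every observation at least one of them is bounded by a constant. So $E|\xi\xi'|=O(1)$, and the Cramér–Wold device gives the last assertion. □

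## 6. Asymptotic efficiency

For a fixed $\Pi_0$ and $0<\eta<1$, consider the neighborhoods
$$\mathcal N_1(\eta)=\{\Pi:(1-\eta)P_{\Pi_0}\le P_\Pi\le(1+\eta)P_{\Pi_0}\},$$
$$\mathcal N_2(\eta)=\{\Pi:(1-\eta)\Pi_0\le\Pi\le(1+\eta)\Pi_0\}.$$
The first restricts only the law of the data. The second restricts the unobserved joint law as well, and $\mathcal N_2(\eta)\subset\mathcal N_1(\eta)$.

Call $\Pi_0$ *strongly regular at $t$* if, in addition to being regular at $t$, it has a Lebesgue density on $Q$ bounded away from zero and infinity, and $\Pi_0(C<\varepsilon)=O(\varepsilon)$.

For example, suppose that $X$ and $C$ are independent, that $X$ has a continuous positive density $g$ near $t$, and that $C$ has a continuous positive density $f_C$ on some $[0,r_*]$. Then $\Pi_0$ is strongly regular at $t$, with $a=g(t)/t$, $b=f(t)f_C(0)$ and
$$\sigma^2=\pi^{-1}\{t^3g(t)f(t)f_C(0)\}^{1/2}.$$

**Theorem 3.** *Let*
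$$\mathcal R_{k,i}(\eta)=\frac k{\log k}\inf_{\tilde G}\sup_{\Pi\in\mathcal N_i(\eta)}E_\Pi\{\tilde G-G(t)\}^2,$$
*and let $a$, $b$ and $\sigma^2$ refer to $\Pi_0$.*

(a) *If $\Pi_0$ is regular at $t$, then*
$$\frac{\sigma^2}2\le\liminf_k\mathcal R_{k,1}(\eta)\le\limsup_k\mathcal R_{k,1}(\eta)\le(1+\eta)\frac{\sigma^2}2.$$

(b) *If $\Pi_0$ is strongly regular at $t$, then*
$$\frac{\sigma^2}4\le\liminf_k\mathcal R_{k,2}(\eta)\le\limsup_k\mathcal R_{k,2}(\eta)\le(1+\eta)\frac{\sigma^2}4.$$

*The upper bounds are attained by (5.3) with $\kappa=(b/a)^{1/2}$, taking $\varepsilon=k^{-1/2}$ in* (a) *and $\varepsilon=k^{-1/4}/\log k$ in* (b).

*Proof. Upper bounds.* On either neighborhood,
$$E_\Pi\xi^2\le(1+\eta)E_{\Pi_0}\xi^2\sim(1+\eta)\sigma^2\log(1/\varepsilon).$$
In (a), the bias is uniformly $O(k^{-1/2})$ by Lemma 4(b). In (b), the same lemma, (5.4) and the bounded joint density show that the bias is at most
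$$K\varepsilon^2\log(1/\varepsilon)+K\varepsilon\,\Pi(C<\varepsilon)=o(k^{-1/2}).$$
In both cases the squared bias is negligible.

*Lower bounds.* We now use a different value of $\varepsilon$, namely $k^{-1/2}\log k$ in (a) and $k^{-1/4}\log k$ in (b). Put $L=\log(1/\varepsilon)$. Fix a smooth function $\zeta$ with compact support in $Q$ that equals one near $(t,0)$, and let
$$w(y,r)=-\tfrac12\zeta(y,r)\log\{(y-t)^2/b+r^2/a+\varepsilon^2\}.$$
Then $w(t,0)=L$, $\int|w(x,0)|\,dx=O(1)$, and
$$|w_{yr}|\le K(|y-t|+r+\varepsilon)^{-2}. \tag{6.1}$$

Let $\Sigma=\Sigma_w$ and $\ell=dP_\Sigma/dP_{\Pi_0}$. By Lemma 2 and the substitution $y-t=\sqrt b\,\varrho\cos\phi$, $r=\sqrt a\,\varrho\sin\phi$,
$$E_{\Pi_0}\ell^2=\iint_Q\Big(\frac{w_y^2}{d_1}+\frac{w_r^2}{d_0}\Big)dy\,dr\sim\frac\pi{\sqrt{ab}}\int_0^1\frac{\varrho^3\,d\varrho}{(\varrho^2+\varepsilon^2)^2}\sim\frac{\pi L}{\sqrt{ab}}. \tag{6.2}$$
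As in Lemma 4(c), the region outside any fixed neighborhood of $(t,0)$ contributes only $O(1)$.

Put $\Lambda=k^{-1/2}|\Sigma|$ in (a) and $\Lambda=0$ in (b). For $|\theta|\le k^{-1/2}$, define
$$\Pi_\theta=(\Pi_0+\Lambda+\theta\Sigma)/Z_\theta,$$
where $Z_\theta$ makes the total mass one. On the right-hand side, and in what follows, $\Pi_0$ continues to denote the center of the neighborhoods. We check that for large $k$ every member of this family lies in the required neighborhood.

In (b), (6.1) and strong regularity give $|\theta\Sigma|\le Kk^{-1/2}\varepsilon^{-2}\Pi_0=o(1)\Pi_0$, which suffices.

In (a), the measure $\Lambda+\theta\Sigma$ lies between $0$ and $2k^{-1/2}|\Sigma|$. By (2.2), (2.3) and (6.1), both parts of $P_{|\Sigma|}$ have Lebesgue density at most $K/\varepsilon$. The death part is carried by $Q$, where $d_1\ge a/2$. The censored part is carried by $\{r<r_*,\ r<y<t+r_*\}$. On this set the censored part of $P_{\Pi_0}$ dominates $(b/2)\,dy\,dr$, because it does so on $Q$ and the inner measure in (2.3) is nonincreasing in $y$. Hence
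$$0\le P_{\Lambda+\theta\Sigma}\le Kk^{-1/2}\varepsilon^{-1}P_{\Pi_0}=o(1)P_{\Pi_0},$$
which again suffices.

In both cases, with $\lambda=dP_\Lambda/dP_{\Pi_0}$, the density of $P_{\Pi_\theta}$ with respect to $P_{\Pi_0}$ is $(1+\lambda+\theta\ell)/Z_\theta$. Its numerator and denominator tend to one uniformly. The score is the centered version of $\ell/(1+\lambda+\theta\ell)$. By (6.2), the Fisher information therefore satisfies
$$I(\theta)\le(1+o(1))\pi L/\sqrt{ab}$$
uniformly in $\theta$. By (3.2), the target $\Gamma(\theta)=\Pi_\theta(X\le t)$ satisfies
$$\Gamma'(\theta)=\{\Sigma\{x\le t\}-m_w\Gamma(\theta)\}/Z_\theta=-(1+o(1))\,tL,$$
also uniformly.

Give $\theta$ the prior density $\sqrt k\cos^2(\pi\sqrt k\,\theta/2)$, whose Fisher information is $\pi^2k$. By the van Trees inequality [5], the Bayes risk of any estimator is at least
$$\frac{\{E\,\Gamma'(\theta)\}^2}{kE\,I(\theta)+\pi^2k}\ge(1+o(1))\frac{\sigma^2L}{k}.$$
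Finally, $L\sim\frac12\log k$ in (a) and $L\sim\frac14\log k$ in (b). □

## 7. Uniform estimation

Under independent censoring, the pointwise and uniform errors of the NPMLE have the same order in probability [1]. Under (2.1), the optimal rates differ by a factor $(\log k)^{1/2}$.

**Theorem 4.** *Let $I\subset(0,\infty)$ be a compact interval. Suppose that $\Pi_0$ is strongly regular at some interior point $t$ of $I$, and that its measures (2.2) and (2.3) have bounded densities on a neighborhood of $I\times\{0\}$. Then, for $i=1,2$ and each $0<\eta<1$,*
$$\inf_{\tilde G}\sup_{\Pi\in\mathcal N_i(\eta)}E_\Pi\sup_{u\in I}|\tilde G(u)-G(u)|\asymp\frac{\log k}{\sqrt k}\qquad\text{as }k\to\infty.$$

*Proof. Upper bound on $\mathcal N_1(\eta)$.* Compute (5.3) with $\kappa=1$ and $\varepsilon=k^{-1/2}$ on a grid in $I$ with $N=O(\sqrt k)$ points and mesh at most $\varepsilon$. Extend the result as a step function.

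By Lemma 4, uniformly over the grid and the neighborhood, the biases are $O(\varepsilon)$, the summands are bounded by $K\sqrt k$, and their variances are at most $K\log k$. Bernstein's inequality and the associated maximal inequality ([16], Lemmas 2.2.9 and 2.2.10) bound the expected maximum of the centered errors by
$$K\Big\{\Big(\frac{\log k\,\log N}{k}\Big)^{1/2}+\frac{\sqrt k\,\log N}{k}\Big\}\le\frac{K\log k}{\sqrt k}.$$
Between grid points, (5.5) and (2.2) give
$$G(u+\varepsilon)-G(u)\le K\varepsilon+K\varepsilon^{-1}P(\delta=1,\ T\le\varepsilon,\ u<Y\le u+\varepsilon)\le K\varepsilon.$$
This proves the upper bound.

*Lower bound on $\mathcal N_2(\eta)$.* Now let $\varepsilon=k^{-1/10}$ and $L=\log(1/\varepsilon)$. Choose $N\asymp1/\varepsilon$ points $u_1,\dots,u_N$ in $I\cap(t-r_*/2,t+r_*/2)$, spaced $3\varepsilon$ apart. Let $\zeta$ be smooth, supported in the unit disc and equal to one near the origin. Put
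$$w^*(s,r)=-\tfrac12\zeta(s,r)\log(s^2+r^2+\varepsilon^2),\qquad w_j(y,r)=w^*\Big(\frac{y-u_j}\varepsilon,\frac r\varepsilon\Big),\quad r\ge0.$$
For large $k$ the $w_j$ have disjoint supports in $Q$, and
$$w_j(u_j,0)=L,\qquad\int|w_j(x,0)|\,dx\le K\varepsilon,\qquad\iint|\nabla w_j|^2\le KL,\qquad|(w_j)_{yr}|\le K\varepsilon^{-4}.$$

Let $\theta=\gamma k^{-1/2}$ for a small constant $\gamma>0$, and define
$$\Pi_j=(\Pi_0+\theta\Sigma_{w_j})/(1+\theta m_{w_j}),\qquad j=1,\dots,N.$$
Since $\theta\varepsilon^{-4}\to0$, these laws belong to $\mathcal N_2(\eta)$ for large $k$.

By (3.2), $|G_j(u_j)-G_0(u_j)|\ge c\theta L$, while $|G_l(u_j)-G_0(u_j)|\le K\theta\varepsilon$ for $l\ne j$. So $G_0,\dots,G_N$ are pairwise at least $c\theta L$ apart in the supremum norm on $I$.

By Lemma 2, $\chi^2(P_{\Pi_j},P_{\Pi_0})\le K\theta^2L$. The Kullback–Leibler divergences of the $k$-fold products are therefore at most $K\gamma^2L$, which is less than $\frac1{10}\log N$ when $\gamma$ is small. Fano's method ([15], Theorem 2.5) now shows that every estimator has error at least $c\theta L/2$ with probability bounded away from zero, under one of these laws. Since $\theta L\asymp k^{-1/2}\log k$, the proof is complete. □

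## 8. Concluding remarks

When the independence assumption of [1] is required only within unobserved strata, the attainable precision is governed by dropout shortly after recruitment. If such dropout is rare in the sense of (1.1), the root-$k$ rate at a point survives arbitrary dependence between censoring and lifetime. At a regular point, the mean squared error is larger by a factor of order $\log k$. At a strongly regular point, no upper bound $\eta>0$ on the strength of the dependence removes this factor.

Since $P(A\le t)=G(t)+tf(t)$, the pointwise rates of our estimators carry over to $f(t)$. They therefore also hold, in probability, for the incident-case conditional survival probability $f(t)/f(t')$, where $0<t'<t$, provided that $f(t')>0$ and the assumptions hold at both points. Unconditional incident-case survival also requires $f(0)$, which we have not treated.

Assumption (2.1) excludes dropout that depends on the current lifetime $A$ once $X$ is given. The tuning constant $\kappa$ that attains the bounds in Theorem 3 depends on the center $\Pi_0$, although any fixed $\kappa$ gives the optimal rate and the confidence intervals of Theorem 2. We have not determined the exact constant in Theorem 4.

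## APPENDIX

*Choice of $H$ from the data in Theorem 1.* All estimates are truncated to $[0,1]$. Since $\Delta_1\ge1$, we may assume $k\ge2$.

Let $W(r)=P(\delta=0,\ T\le r)$. A subject with $X>1$ and $C\le r<1/2$ is censored with conditional probability $(X-C)/X\ge1/(2X)$. Hence
$$\tfrac12\nu[0,r]\le W(r)\le F_C(r),\qquad r<\tfrac12.$$

Let $\widehat W$ be the empirical version of $W$ computed from the first $\lfloor k/2\rfloor$ subjects. In law, it is a uniform empirical distribution function composed with $W$. Apply the multiplicative Chernoff bounds [4] at the levels $2^jk^{-1/2}\le1$, and use monotonicity between them. Outside an event of probability at most $Ke^{-c\sqrt k}$, we obtain
$$W\le4\widehat W+k^{-1/2}\quad\text{and}\quad\widehat W\le4W+2k^{-1/2}\quad\text{everywhere}.$$

Define $\widehat H=\min(1,\,8\widehat W+2k^{-1/2})$ on $[0,1/2)$, and $\widehat H=1$ thereafter. Off the exceptional event, $\nu[0,r]\le\widehat H(r)$ for all $r$, and $\widehat H\le32F_C+18k^{-1/2}$ on $[0,1/2)$.

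Let $\rho$ and $\hat\rho$ be the values of $\rho_k$ for $F_C$ and $\widehat H$. Since $k^{-1/4}\rho^{-1/2}=J_{F_C}(\rho)^{1/4}$,
$$J_{\widehat H}(\rho)\le K\{J_{F_C}(\rho)+k^{-1/4}\rho^{-1/2}\}\le KJ_{F_C}(\rho).$$
If $\hat\rho\ge\rho$, then $\Delta_k(\widehat H)^2\le J_{\widehat H}(\rho)/k$, because $J_{\widehat H}$ is nonincreasing. If $\hat\rho<\rho$, then $\Delta_k(\widehat H)\le\rho J_{\widehat H}(\rho)$, because $r\mapsto rJ_{\widehat H}(r)$ is increasing. In either case $\Delta_k(\widehat H)\le K\Delta_k(F_C)$.

Apply Lemma 3 with $H=\widehat H$, conditionally on the first part of the sample, and average $\varphi_U$ over the remaining subjects. The mean squared error is at most $KM^2\Delta_k(F_C)^2+Ke^{-c\sqrt k}$. The last term is absorbed because $\Delta_k(F_C)^2\ge1/k$. □
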